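# No Law of Large Numbers for the Adaptivity Gap of Multi-Feature Profit Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-feature diffusion model, one seed set starts $q$ independent cascades, one for each feature of a product, and the profit is a weighted average over them. Suppose that all features have the same propagation probabilities and equal weights. The law of large numbers then suggests that observing the cascades becomes worthless as $q$ grows. We show that this is false: for every $q$, the adaptivity gap under full-adoption feedback can exceed $1+1/e-\epsilon$. The instances are singly connected, have depth $O(q/\epsilon^4)$, and use non-uniform costs and profits. Averaging does help in two ways. On singly connected networks of any size and depth, the non-adaptive greedy algorithm earns a $1-1/e-o(1)$ fraction of the adaptive optimum as $q\to\infty$, so the worst gap on this class is asymptotically between $1+1/e$ and $e/(e-1)$. On arbitrary networks whose simple paths have length $o(\log q)$, the gap tends to $1$.

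## I. Introduction

A company that promotes a product on a social network can choose all of its seeds in advance, or choose each seed after watching the earlier ones spread. The second strategy takes longer and requires monitoring. Its benefit is measured by the *adaptivity gap*, the ratio of the best adaptive profit to the best non-adaptive profit.

Chen, Guo and Wu [1] studied both strategies in the multi-feature diffusion model (MF-model) of [2]. There a seed spreads $q$ features independently, and each user weighs the features that reach him. They proved a $1-1/e$ guarantee for a greedy algorithm in each setting, relative to the optimum of that setting. In their experiments all features have the same propagation probabilities, $q$ is $3$ or $5$, and the adaptive policies earn more.

What happens to this advantage when $q$ is large? With identical probabilities, the non-adaptive problem does not depend on $q$. An adaptive policy sees $q$ independent samples of each cascade, but must answer all of them with a single next seed. If no feature has a large weight, the average of these samples should be predictable, and feedback should have little to add. We ask whether the adaptivity gap therefore tends to $1$, uniformly over networks.

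The answer is no, and the obstruction is depth. Assume identical propagation probabilities throughout, and let $\kappa$ be the largest weight that any user gives to a feature, so that $\kappa=1/q$ for equal weights. Our contributions are as follows.

- For every $q$ and every small $\epsilon>0$, we construct a singly connected instance of depth $O(q/\epsilon^4)$ whose gap is at least $1+1/e-4\epsilon$ (Theorem 1). It uses non-uniform costs and profits, and works for any weights.
- On singly connected networks, the non-adaptive greedy algorithm of [1], with exact marginal profits, earns a fraction $1-1/e-O((\kappa\log\frac1\kappa)^{1/4})$ of the *adaptive* optimum as $\kappa\to0$ (Theorem 2). In the limit this equals the guarantee proved in [1] for the adaptive greedy policy.
- On every network of depth $D$, some non-adaptive strategy earns a fraction $1-3D\kappa^{1/(D+2)}$ of the adaptive optimum. The gap also tends to $1$ whenever $D=o(\log\frac1\kappa)$ (Theorem 3).

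None of the bounds depends on the number of users or on the budget.

**Organization.** Section II reviews related works, and Section III defines the model. Section IV proves the lower bound. Sections V and VI treat singly connected networks and shallow networks, respectively. Section VII concludes.

## II. Related Works

Kempe *et al.* [3] formulated influence maximization under the independent cascade model. Golovin and Krause [4] proved that it is adaptive submodular under full-adoption feedback. For one feature and a cardinality budget, Chen and Peng [5] showed that the adaptivity gap is exactly $e/(e-1)$ on one-directional bipartite graphs, and D'Angelo *et al.* [6] gave the upper bound $\lceil n^{1/3}\rceil$ on $n$ nodes. Recently, de Azevedo and Hennebelle [7] proved the upper bounds $O(\log n/\log\log n)$ for directed graphs and $2$ for bi-directed forests, together with the lower bound $(3+\sqrt5)/2$. They leave open whether the gap is bounded by a constant. Sun *et al.* [8] considered several independent cascades, but each has its own seed set. We know of no earlier bound on how the gap changes when independent cascades share their seeds.

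Our proofs build on several earlier ideas. Running a policy on simulated feedback is a standard way to bound adaptivity gaps [9]–[11], and we use it in Section VI. The reduction in [7] from sampling gaps to adaptivity gaps is related in spirit to Section IV. Lemma 5 has the form of a classical bound for submodular functions [12]. An analogue for one feature on undirected graphs, with a loss of order $\sqrt k$ for $k$ seeds, is [7, Lemma 5]. Its proof uses the gluing inequality conjectured by Kozma and Nitzan [13]. Our Lemma 4 is a gluing inequality for trees, with a hypothesis on paths in place of nodes, and its proof follows the recursive approach to percolation on trees (see Lyons [14]).

## III. Adaptivity Gap under the MF-model

### A. The MF-model with Identical Layers

An instance consists of a finite directed graph $G=(V,E)$ with edge probabilities $p_a\in(0,1]$, costs $c(v)>0$, profits $b(v)\ge0$, and a budget $B>0$. Each user $v$ has weights $w_v^1,\dots,w_v^q\ge0$ that sum to $1$. We write $\kappa=\max_{v,i}w_v^i$.

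A realization $\phi$ consists of $q$ independent *layers*, one for each feature. In each layer, every edge $a$ is independently live with probability $p_a$ and otherwise blocked. We write $S\to v$ if a live path, possibly of length zero, leads from $S$ to $v$. A user buys when the weight of the features that reach him is at least an independent uniform threshold in $[0,1]$. Averaging over thresholds gives the profit
$$f(S,\phi)=\sum_{v}b(v)\sum_{i=1}^q w_v^i\,\mathbf 1[S\to v\text{ in layer }i].$$
Let $r_v(S)=\Pr[S\to v]$ in one layer. A fixed set $S$ has expected profit $P(S)=\sum_v b(v)r_v(S)$, whatever the weights.

### B. Problem Definition

A policy chooses distinct seeds one at a time and may randomize. After each choice it observes, in every layer, the states of all edges leaving the nodes reached in that layer. As in the partial realizations of [1], it does not observe thresholds or purchases.

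**Definition 1 (Adaptivity Gap).** Let $\mathrm{OPT}_N$ be the largest value of $\mathbb E[P(S)]$ over random sets $S$ that are independent of $\phi$ and satisfy $\mathbb E[c(S)]\le B$. Let $\mathrm{OPT}_A$ be the largest expected profit of a policy whose expected cost is at most $B$ under every realization. The adaptivity gap is $\mathrm{OPT}_A/\mathrm{OPT}_N$.

**Definition 2 (Depth and Single Connectivity).** The *depth* of $G$ is the largest number of edges on a simple directed path. The network is *singly connected* if there is at most one simple directed path from any node to any other node.

Singly connected networks include bi-directed forests and one-directional bipartite graphs. We repeatedly use the following fact: when edges are revealed one at a time, each chosen on the basis of what has been seen, the unrevealed edges remain independent with their original probabilities.

**Remark 1.** With equal weights, a policy can attend to one layer and earn at least a $1/q$ fraction of the single-feature adaptive optimum. A constant upper bound for all networks, for even one value of $q$, would therefore answer the open question of [7]. Our upper bounds restrict the network.

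## IV. A Lower Bound for Every Number of Features

The instance has two parts. A deep forest punishes a non-adaptive strategy that follows one run of the adaptive policy. A coverage gadget punishes a strategy that mixes many runs. Fix $q\ge1$ and $0<\epsilon\le1/10$, and put
$$D=\lceil4q/\epsilon^4\rceil,\qquad k=2^D,\qquad B=k.$$

### A. The Forest

Take $k$ disjoint complete $k$-ary trees of height $D$. Every edge points toward the root and has probability $1/2$. A leaf has an address $(n_D,\dots,n_0)$, where $n_D$ is the index of its tree and, for $j<D$, $n_j$ is the index of its height-$j$ ancestor among that ancestor's siblings.

A *history* is a sequence $h$ of at most $k-1$ numbers from $\{0,\dots,D\}$. We assign it a leaf $z(h)$. The empty history gets the leaf $(1,\dots,1)$. To obtain $z(h,j)$ from $z(h)$, increase $n_j$ by one and reset $n_{j-1},\dots,n_0$ to $1$. Thus the new leaf is the first one beyond the subtree of the height-$j$ ancestor of $z(h)$. No coordinate exceeds $k$.

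Let $g(h)$ be the expected number of roots reached in one layer from the leaves $z(h')$, where $h'$ ranges over all prefixes of $h$, including $h$. A *random history* has $k-1$ independent entries $h_t$ with
$$\Pr[h_t\ge\ell]=\pi_\ell:=1-(1-2^{-\ell})^q,\qquad 0\le\ell\le D.$$

**Lemma 1.** *A random history $h$ satisfies $\mathbb E[g(h)]\le4q/D\le\epsilon^4$.*

*Proof.* Continue the sequence forever, allowing infinitely many trees and children. The leaves placed below one node of height $\ell$ correspond to an *$\ell$-block*, a run of entries that ends at the first entry $\ge\ell$. Their relative positions depend only on the entries before the last one. The last entry is independent of those, and it is at least $\ell+1$ with probability $\rho=\pi_{\ell+1}/\pi_\ell$. Hence an $(\ell+1)$-block consists of $N\ge1$ blocks of level $\ell$, where $N$ is geometric with parameter $\rho$ and is independent of their independent, identically distributed shapes.

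Let $\xi_\ell$ be the probability that the leaves of an $\ell$-block reach their height-$\ell$ ancestor in an independent layer. Then $\xi_0=1$ and $\xi_{\ell+1}=1-\mathbb E[(1-\xi_\ell/2)^N]$, which gives
$$1/\xi_{\ell+1}=2\rho/\xi_\ell+1-\rho.$$
Put $m_\ell=2^{-\ell}/\pi_\ell$. Then $1/q\le m_\ell\le1$, $m_0=1$, and $2\rho\,m_{\ell+1}=m_\ell$. Multiplying the recursion by $m_{\ell+1}$, we obtain
$$\frac{m_{\ell+1}}{\xi_{\ell+1}}=\frac{m_\ell}{\xi_\ell}+m_{\ell+1}-\frac{m_\ell}2.$$
Summing over $\ell$ yields $m_D/\xi_D\ge\frac12\sum_{\ell=1}^Dm_\ell\ge D/(2q)$.

The first $k$ leaves enter at most $1+k\pi_D$ trees in expectation. Whether a tree is entered depends only on the earlier $D$-blocks. Therefore
$$\mathbb E[g(h)]\le(1+k\pi_D)\,\xi_D\le\frac{2q}{D}\,(m_D+k2^{-D})\le\frac{4q}D.\qquad\blacksquare$$

### B. The Instance

Let $\mathcal T$ be the set of histories with $g(h)\le\epsilon^3$. It is closed under taking prefixes, and we view it as a tree rooted at the empty history. By Lemma 1 and Markov's inequality, a random history belongs to $\mathcal T$ with probability at least $1-\epsilon$.

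Put $\mu=(1-\epsilon)/k$, and mark a random set $M\subseteq\mathcal T$ from the root downward. A history of length $j$ with no marked proper prefix is marked with probability $\mu/(1-j\mu)$, using a fresh coin. A history with a marked proper prefix is not marked. By induction on $j$, a history of length $j$ has no marked proper prefix with probability $1-j\mu\ge\epsilon$. Consequently $M$ is an antichain, and $\Pr[h\in M]=\mu$ for every $h\in\mathcal T$.

We add two kinds of nodes to the forest.

1. For each $h\in\mathcal T$, a node $u_h$ of cost $1$, with an edge of probability $1$ to $z(h)$.
2. For each possible value $M_0$ of $M$, a sink of profit $\Pr[M=M_0]$. It receives an edge of probability $1$ from each $u_h$ with $h\in M_0$.

Each root of the forest has profit $1/e$, and all remaining profits are zero. Every node other than the $u_h$ has cost $k^2$. The weights are arbitrary. The network is acyclic and singly connected, and its depth is $D+1$.

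### C. Theoretical Analysis

**Lemma 2.** $\mathrm{OPT}_A\ge(1-\epsilon)(1+1/e-\epsilon)$.

*Proof.* Start with the empty sequence $h$. While $h\in\mathcal T$, seed $u_h$ and append to $h$ the largest height that this seed reaches in any layer. The policy spends at most $k$.

We claim that when $u_h$ is seeded, no node on the path from $z(h)$ to its root has been reached in any layer. Suppose this holds for $h$, and the next entry is $j$. The ancestors of $z(h,j)$ of height at most $j$ have no earlier seeded leaf below them. Its higher ancestors are ancestors of $z(h)$, so they were unreached before the last step and were not reached during it. The claim follows by induction.

Thus, until the policy stops, its entries are distributed as those of a random history, and it makes at least $(1-\epsilon)k$ steps in expectation. Given the past, each step reaches a new root with probability $1/k$ in each layer. It also earns exactly $\mu$ from the sinks, because the seeded histories form a chain and $M$ is an antichain. The expected profit is at least $(1-\epsilon)k\,(\mu+1/(ek))$. $\blacksquare$

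**Lemma 3.** *Every $S\subseteq V$ satisfies*
$$P(S)\le1-\frac2e+\frac{2+3\epsilon}{e}\cdot\frac{c(S)}k.$$

*Proof.* If $S$ contains a node of cost $k^2$, the right side exceeds the total profit $1+k/e$. So we may identify $S$ with a subset of $\mathcal T$.

Let $\mathcal U$ consist of the histories that are prefixes of more than $\epsilon^2k$ members of $S$. It is closed under taking prefixes. Write $|S\cap\mathcal U|=sk$ and $|S\setminus\mathcal U|=tk$.

*The roots.* Distinct maximal members of $\mathcal U$ have no common extension, so there are at most $(s+t)/\epsilon^2$ of them. The prefixes of each reach at most $\epsilon^3$ roots in expectation, and these prefixes cover $S\cap\mathcal U$. Each other seed reaches a root with probability $1/k$. Hence the roots contribute at most
$$\big(\epsilon(s+t)+t\big)/e.\tag{1}$$

*The sinks.* They contribute $\Pr[M\cap S\ne\emptyset]$. Condition on $M\cap\mathcal U$. The components of $\mathcal T\setminus\mathcal U$ are then marked independently. Each contains at most $\epsilon^2k$ members of $S$, and each member is marked with conditional probability at most $\mu/\epsilon\le1/(\epsilon k)$. Thus the conditional probability $y_j$ that component $j$ contains a marked member of $S$ is at most $\epsilon$.

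Put $Y=\sum_jy_j$, so that $\mathbb E[Y]\le t$. The tangent to $1-e^{-y}$ at $y=1$ gives
$$1-\prod_j(1-y_j)\le1-e^{-Y/(1-\epsilon)}\le1-\frac2e+\frac{(1+2\epsilon)Y}{e}.$$
On the event that $M$ meets $S\cap\mathcal U$, adding $2/e$ makes this bound at least $1$. That event has probability at most $s$. Hence the sinks contribute at most
$$1-\frac2e+\frac{2s+(1+2\epsilon)t}{e}.\tag{2}$$
Add (1) and (2), and use $c(S)=(s+t)k$. $\blacksquare$

**Theorem 1.** *For every $q\ge1$ and $0<\epsilon\le1/10$, there is an acyclic, singly connected network of depth $\lceil4q/\epsilon^4\rceil+1$, with costs, profits and a budget, whose adaptivity gap with $q$ identical layers is at least $1+1/e-4\epsilon$ for every choice of weights.*

*Proof.* The bound in Lemma 3 is affine in $c(S)$, so $\mathrm{OPT}_N\le1+3\epsilon/e$. By Lemma 2, the gap is at least
$$(1-\epsilon)(1+1/e-\epsilon)(1-3\epsilon/e)\ge1+1/e-4\epsilon.\qquad\blacksquare$$

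The policy of Lemma 2 never exceeds its budget, so the theorem also holds under a hard budget.

## V. Non-adaptive Greedy on Singly Connected Networks

### A. Technique

Let $G$ be singly connected, and fix a user $v$ and a set $T\subseteq V$. For each node $u$ with a path to $v$, let $\gamma_u$ be the unique simple one. These paths form an in-tree rooted at $v$.

A set reaches a node of $\gamma_u$ if and only if it reaches one using only tree edges. Indeed, a live simple path stopped at its first node on $\gamma_u$ extends along $\gamma_u$ to a simple path to $v$. We therefore work in the in-tree, and ignore seeds outside it.

Let $p(u)$ be the probability that $\gamma_u$ is live, and let
$$s(u)=\Pr[T\text{ reaches no node of }\gamma_u].$$
The event defining $s(u)$ does not depend on the edges of $\gamma_u$. Hence
$$r_v(T\cup\{u\})-r_v(T)=p(u)s(u).\tag{3}$$
The next lemma says that paths which $T$ is likely to meet add little to $T$, however many there are.

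**Lemma 4.** *Let $0\le\lambda<1$, and let $H$ be a set of nodes of an in-tree with root $v$. If $s(u)\le\lambda^2$ for all $u\in H$, then*
$$\Pr[H\to v,\ T\not\to v]\le\frac{\lambda}{1-\lambda}\,r_v(T).$$

*Proof.* By adding nodes and edges of probability $1$, we may assume that $T$ and $H$ consist of leaves and that every node has at most two children. Put $\alpha=\Pr[T\to v]$ and $\beta=\Pr[H\cup T\to v]$. Let $\lambda_*=\max_{u\in H}\sqrt{s(u)}$, with value $0$ if $H$ is empty. It suffices to prove $\beta-\alpha\le\lambda_*\beta$. We use induction on the tree. The claim is immediate for a single node.

For $j=1,2$, let $\alpha_j$ and $\beta_j$ be the probabilities that $T$ and $H\cup T$ reach $v$ through child $j$, and let $\lambda_j$ be the value of $\lambda_*$ in that child's subtree. These numbers are $0$ for a missing child. The induction hypothesis, multiplied by the probability of the last edge, gives $\beta_j-\alpha_j\le\lambda_j\beta_j$. Independence of the two branches gives $\lambda_1\sqrt{1-\alpha_2}\le\lambda_*$ and $\lambda_2\sqrt{1-\alpha_1}\le\lambda_*$. It also gives
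$$\beta-\alpha=(\beta_1-\alpha_1)\Big(1-\frac{\alpha_2+\beta_2}2\Big)+(\beta_2-\alpha_2)\Big(1-\frac{\alpha_1+\beta_1}2\Big),$$
$$\beta=\beta_1\Big(1-\frac{\beta_2}2\Big)+\beta_2\Big(1-\frac{\beta_1}2\Big).$$
Since $\alpha_j\le\beta_j$,
$$\frac{1-(\alpha_j+\beta_j)/2}{1-\beta_j/2}=1-\frac{\alpha_j}{2-\beta_j}\le\frac{2(1-\alpha_j)}{2-\alpha_j}\le\sqrt{1-\alpha_j}.$$
Comparing the two sums term by term proves the claim. $\blacksquare$

### B. Theoretical Analysis

**Lemma 5.** *Let $G$ be singly connected, let $0<\eta\le1/2$, and suppose $\kappa\le\eta^4/(48\ln\frac1\eta)$. Let $S$ be the seed set of any policy, and put $x_u=\Pr[u\in S]$. For every $v$ and every fixed $T$,*
$$\sum_iw_v^i\Pr[S\to v\text{ in layer }i]\le e^{4\eta}\Big(r_v(T)+\sum_ux_u\big(r_v(T\cup\{u\})-r_v(T)\big)\Big).$$

*Proof.* Write $w^i=w_v^i$ and $r=r_v(T)$. Let $I_i(u)$ indicate that $T$ reaches no node of $\gamma_u$ in layer $i$. Define
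$$H=\Big\{u:\ \sum_iw^iI_i(u)>e^{3\eta}s(u)\Big\}.$$

*Step 1: seeds outside $H$.* For the analysis, first reveal the cascade of $T$ in every layer, without telling the policy. This determines $H$ and all $I_i$. When the policy picks $u$, the conditional probability that $u$ reaches $v$ in layer $i$, while $T$ and the earlier seeds do not, is at most $p(u)I_i(u)$. For $u\notin H$, the weighted sum of these bounds is at most $e^{3\eta}p(u)s(u)$. So the left side of the lemma is at most
$$r+\sum_iw^i\Pr[H\to v,\ T\not\to v\text{ in layer }i]+e^{3\eta}\sum_ux_up(u)s(u).$$
By (3), it remains to bound each probability in the middle term by $4\eta r$.

Fix $i$, and put $\hat s(u)=w^i+\sum_{l\ne i}w^lI_l(u)$. The set $H'=\{u:\hat s(u)>e^{3\eta}s(u)\}$ contains $H$ and is independent of layer $i$. We bound the probability with $H'$ in place of $H$. By Lemma 4, the members of $H'$ with $s(u)\le\eta^2$ contribute at most $\eta r/(1-\eta)\le2\eta r$.

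*Step 2: checkpoints.* Put $\theta_j=e^{-\eta j}$. Let $u\in H'$ have $s(u)>\eta^2$. Since $\hat s\le1$, we have $s(u)<e^{-3\eta}$, so $\theta_{j+2}<s(u)\le\theta_{j+1}$ for some $j\ge0$. At most $2\ln(1/\eta)/\eta$ values of $j$ can occur, and each has $\theta_j>\eta^2$.

Let $y^+$ denote the node after $y$ on $\gamma_y$. Let $C_j$ consist of the nodes $y$ such that $s(y)\le\theta_j$ and either $y=v$ or $s(y^+)>\theta_j$. Since $s$ does not increase away from the root, $C_j$ is an antichain, and $\gamma_u$ contains some $y\in C_j$. This node satisfies
$$\hat s(y)\ge\hat s(u)>e^{3\eta}\theta_{j+2}=e^\eta\theta_j.$$

Call a pair $(y,j)$ with $y\in C_j$ *bad* if $\hat s(y)>e^\eta\theta_j$. The sum $\hat s(y)-w^i$ has independent terms in $[0,\kappa]$ and mean at most $\theta_j$. As $\kappa\le\eta\theta_j/2$, a bad pair requires this sum to exceed $(1+\eta/2)\theta_j$. By the Chernoff bound,
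$$\Pr[(y,j)\text{ is bad}]\le\exp\Big(-\frac{\eta^2\theta_j}{12\kappa}\Big)\le\eta^4.\tag{4}$$

*Step 3: the cost of a bad pair.* Let $o(y)$ be the probability that the members of $T$ outside the subtree of $y$ reach no node of $\gamma_{y^+}$, with $o(v)=1$. Let $s_y$ be the function $s$ of the subtree rooted at $y$, and let $\alpha(y)$ be the probability that $T$ reaches $y$ within that subtree. Then $s(u)=o(y)s_y(u)$ and $o(y)\ge\theta_j$. Hence the node $u$ of Step 2 belongs to the fixed set
$$U_y=\{u\text{ in the subtree of }y:\ s_y(u)\le e^{-\eta}\}.$$

The event $\{U_y\to v,\ T\not\to v\}$ requires three independent events: $\gamma_y$ is live, the event defining $o(y)$ occurs, and $U_y$ reaches $y$ while $T$ does not. Lemma 4 with $\lambda=e^{-\eta/2}$ gives
$$\Pr[U_y\to v,\ T\not\to v]\le\frac2\eta\,p(y)o(y)\alpha(y).\tag{5}$$
The product $p(y)o(y)\alpha(y)$ is the probability that $T$ reaches $v$ through $y$ and no member of $T$ outside the subtree of $y$ reaches $\gamma_{y^+}$. These events are disjoint for distinct $y\in C_j$, so their probabilities sum to at most $r$.

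Badness is independent of layer $i$. By (4) and (5), the members of $H'$ with $s(u)>\eta^2$ contribute at most
$$\frac{2\ln(1/\eta)}{\eta}\cdot\eta^4\cdot\frac2\eta\,r\le2\eta r.$$
Together with Step 1, this gives the required bound $4\eta r$. $\blacksquare$

The non-adaptive greedy algorithm [1, Algorithm 1] repeatedly adds a node with the largest ratio of marginal profit to cost. When the chosen node $u$ does not fit with the current set $T$, it adds $u$ with probability $(B-c(T))/c(u)$ and stops.

**Theorem 2.** *Let $G$ be singly connected with identical layers, let $0<\eta\le1/2$, and suppose $\kappa\le\eta^4/(48\ln\frac1\eta)$. With exact marginal profits, the non-adaptive greedy algorithm has expected profit at least $e^{-4\eta}(1-1/e)\,\mathrm{OPT}_A$.*

*Proof.* Put $O=e^{-4\eta}\mathrm{OPT}_A$. Apply Lemma 5 to an optimal policy, multiply by $b(v)$, and sum over $v$. Since $\sum_ux_uc(u)\le B$, every $T\ne V$ satisfies
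$$O\le P(T)+B\max_{u\notin T}\frac{P(T\cup\{u\})-P(T)}{c(u)}.$$
We finish with the usual greedy recursion, as in [1, Theorem 3]. A step of expected cost $d\le B$ leaves an expected deficit of at most $(1-d/B)(O-P(T))$. Either the algorithm selects all of $V$, which is optimal, or the expected costs of its steps sum to $B$. In the second case, the final expected deficit is at most $O/e$. $\blacksquare$

For small $\kappa$ we may take $\eta=(12\kappa\ln\frac1\kappa)^{1/4}$. Theorems 1 and 2 then give the following.

**Corollary 1.** *Let $\Gamma_q$ be the supremum of the adaptivity gap over singly connected instances with $q$ identical layers and equal weights. As $q\to\infty$,*
$$1+\frac1e\ \le\ \Gamma_q\ \le\ \frac e{e-1}+O\big((q^{-1}\log q)^{1/4}\big).$$

## VI. A Law of Large Numbers on Shallow Networks

### A. Technique

Now let $G$ be any network of depth at most $D$, where $D\ge1$. Fix a policy with seed set $S$ and a user $v$. Put $\sigma_i=\Pr[S\to v\text{ in layer }i]$.

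We split the run into elementary steps. A step either chooses a seed or reveals, in one layer, one edge whose tail has been reached in that layer. Edges are revealed by a fixed rule, and all available edges are revealed before the next seed is chosen.

Let $R_i$ be the set of nodes that reach $v$ in layer $i$. For a fixed set $R$, let $\tau_R$ be the first step at which a seed in $R$ is chosen, with $\tau_R=\infty$ if there is none. An edge *enters* $R$ if its head is in $R$ and its tail is not. Call $-\ln(1-p_a)$ the *hazard* of edge $a$. Let $\Lambda_i(R)$ be the total hazard of the edges entering $R$ that are revealed in layer $i$ before $\tau_R$. Write $\Lambda_i=\Lambda_i(R_i)$.

**Lemma 6.** *We have $\mathbb E[\Lambda_i]\le D\sigma_i$. For every $\lambda>0$, we have $\Pr[\Lambda_i>\lambda]\le D\sigma_i/(e^{\lambda/D}-1)$.*

*Proof.* Let $X_\ell$ be the set of nodes whose shortest live path to $v$ in layer $i$ has length $\ell$. No edge entering $R_i$ has its head in $X_D$, since it would extend a simple path of length $D$. Thus $\Lambda_i=\sum_{\ell<D}\Lambda_{i,\ell}$, where $\Lambda_{i,\ell}$ counts the edges with head in $X_\ell$.

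Fix $\ell$, and call the edges of layer $i$ with head in $X_\ell$ *critical*. Backward breadth-first search determines $X_\ell$ without examining them. Condition on $X_\ell$, on all non-critical edges in all layers, and on the coins of the policy. The critical edges remain independent with their original probabilities.

Run the policy as if all critical edges were blocked, and list those that it reveals, in order. Let $\Lambda^*$ be their total hazard. The true run agrees with this one until it finds a live listed edge, and such an edge causes $v$ to be reached. So the conditional probability of $S\to v$ is at least $1-e^{-\Lambda^*}$.

Before $\tau_{R_i}$, no node of $R_i$ has been reached, so every revealed critical edge is blocked. Hence $\Lambda_{i,\ell}>y$ requires that $\Lambda^*>y$ and that the shortest initial segment of the list with hazard above $y$ is entirely blocked. The conditional probability of this is at most $e^{-y}\mathbf 1[\Lambda^*>y]$. This bound integrates over $y$ to $1-e^{-\Lambda^*}$, and for $y>0$ it is at most $(1-e^{-\Lambda^*})/(e^y-1)$. Removing the conditioning gives
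$$\mathbb E[\Lambda_{i,\ell}]\le\sigma_i,\qquad\Pr[\Lambda_{i,\ell}>y]\le\frac{\sigma_i}{e^y-1}.$$
Sum over $\ell$, taking $y=\lambda/D$ in the second bound. $\blacksquare$

### B. Theoretical Analysis

**Theorem 3.** *On every network of depth at most $D$, where $D\ge1$, with identical layers and $\kappa<1$, we have $\mathrm{OPT}_N\ge(1-\delta)\,\mathrm{OPT}_A$ for*
$$\delta=\min\Big\{3D\kappa^{1/(D+2)},\ \ \sqrt D\,\kappa^{1/4}+\frac{2D}{\ln(1/\kappa)}\Big\}.$$

*Proof.* Run an optimal policy on simulated feedback, and use its seed set $S$ non-adaptively. The expected cost is at most $B$. It suffices to prove, for each $v$, that $r:=\mathbb E[r_v(S)]$ is at least $1-\delta$ times $\sigma:=\sum_iw_v^i\sigma_i$. We may assume $r\le\sigma$.

*A change of measure.* Put $\nu(R)=\Pr[R_i=R]$, and write $\mathbf E$ for $\sum_R\nu(R)\,\mathbb E$. For $\nu(R)>0$, every edge entering $R$ has $p_a<1$. Let $L_i^R$ be the running product of the factors
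$$\mathbf 1[a\text{ is blocked}]/(1-p_a)$$
over the edges $a$ entering $R$ that are revealed in layer $i$ before $\tau_R$. It is a martingale with initial value $1$.

Up to time $\tau_R$, the value of $L_i^R$ equals the conditional probability of $\{R_i=R\}$ divided by $\nu(R)$. To see this, note that $R_i=R$ holds exactly when all entering edges are blocked and every node of $R$ reaches $v$ inside $R$. If an entering edge has been found live, both quantities vanish. Otherwise no edge inside $R$ has been revealed, and the identity follows from independence. Using final values of the martingales, we obtain
$$\sigma_i=\mathbf E\big[L_i^R\,\mathbf 1[\tau_R<\infty]\big],\qquad r=\mathbf E\big[\mathbf 1[\tau_R<\infty]\big].$$

*Truncation.* Fix $\lambda>0$. Let $\tilde L_i^R$ be $L_i^R$ stopped just before the first step that would raise its accumulated hazard above $\lambda$. This is a martingale, because the next edge is determined before its state is seen. The two processes agree unless $\Lambda_i(R)>\lambda$, and the change of measure gives $\mathbf E[L_i^R\mathbf 1[\Lambda_i(R)>\lambda]]=\Pr[\Lambda_i>\lambda]$. Hence
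$$\sigma\le r+\mathbf E\Big[\mathbf 1[\tau_R<\infty]\sum_iw_v^i(\tilde L_i^R-1)\Big]+\sum_iw_v^i\Pr[\Lambda_i>\lambda].\tag{6}$$

*Variance.* Suppose that $\tilde L_i^R$ has current value $L$ and is about to include the factor of edge $a$. Then $L/(1-p_a)\le e^\lambda$, so the increment has conditional variance
$$L^2p_a/(1-p_a)\le e^\lambda L\cdot\big(-\ln(1-p_a)\big).$$
Sum over the steps and change measure before each one. Lemma 6 gives
$$\mathbf E[(\tilde L_i^R-1)^2]\le e^\lambda\,\mathbb E[\Lambda_i]\le e^\lambda D\sigma_i.$$
Each step concerns at most one layer, so the martingales of different layers are orthogonal, however the policy couples its decisions. Therefore
$$\mathbf E\Big[\Big(\sum_iw_v^i(\tilde L_i^R-1)\Big)^2\Big]\le\kappa e^\lambda D\sigma.$$

Apply the Cauchy–Schwarz inequality to the middle term of (6), and use $r\le\sigma$. Bound the last term by Lemma 6 and Markov's inequality. We obtain
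$$\sigma-r\le\sigma\Big(\sqrt{\kappa e^\lambda D}+D\min\Big\{\frac1{e^{\lambda/D}-1},\frac1\lambda\Big\}\Big).$$
The choice $\lambda=\frac12\ln\frac1\kappa$ gives the second expression for $\delta$. For the first, put $\zeta=\kappa^{1/(D+2)}$. There is nothing to prove if $\zeta>1/2$. Otherwise, the choice $e^{\lambda/D}=1/\zeta$ bounds the bracket by $\sqrt D\zeta+2D\zeta\le3D\zeta$. $\blacksquare$

**Remark 2.** On one-directional bipartite graphs with equal weights, Theorem 3 gives a gap of $1+O(q^{-1/3})$. With a single feature and a cardinality budget, the worst gap on these graphs is $e/(e-1)$ [5].

## VII. Conclusion

We asked whether many identically distributed features remove the benefit of adaptive seeding. With equal weights, they do so on all networks of depth $o(\log q)$. They do not do so in general, since a gap arbitrarily close to $1+1/e$ survives at depth proportional to $q$. On singly connected networks, they allow the non-adaptive greedy algorithm to approach the $1-1/e$ guarantee of the adaptive one.

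Two quantities remain undetermined. The worst gap on singly connected networks is asymptotically between $1+1/e\approx1.368$ and $e/(e-1)\approx1.582$. The depth at which averaging first fails is between orders $\log q$ and $q$. Our lower-bound instances are also very large, and we do not know how small they can be.
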